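# Virtual Trading and Bid Design in Multi-Period Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Virtual trading is meant to remove market power from the Day-Ahead (DA) market by aligning DA prices with expected Real-Time (RT) prices. We study when it does so in a multi-period market with smooth convex costs, a fleet of units whose DA schedule is firm, competitive RT dispatch, and risk-neutral bidders without position limits. The answer depends on *replication*: whether a virtual bid can reproduce the supply function of the firm fleet. If it can, then with $N$ virtual traders every equilibrium costs at most $O(1/N^2)$ more than the optimal stochastic dispatch. This holds on any DC network and against any fixed set of strategic loads and renewable suppliers. If the fleet's price sensitivities cannot be reproduced at even one price, then for some convex RT cost a single participant with no private information keeps the market inefficient, however many traders enter. Consequently, for twice continuously differentiable fleet costs, hourly virtual bids guarantee efficiency if and only if the cost is separable across hours and nodes. With two or more hours, no finite menu of virtual products works for all fleets.

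**Keywords:** Virtual trading, electricity market, energy storage, supply function bidding, market design

## 1. Introduction

U.S. electricity markets settle twice. The day-ahead (DA) market schedules the resources that need advance notice, and the real-time (RT) market covers the remaining imbalance with flexible ones. A large load-serving entity (LSE) or renewable supplier chooses how much to trade in each market. It can therefore move both prices and distort the physical schedule.

*Virtual trading* is the standard remedy. Financial traders buy or sell in the DA market and reverse their positions at the RT price. Capponi et al. (2025) model these traders as submitting price-contingent bid functions. They conclude that a large number of traders aligns the DA price with the expected RT price, although the LSE keeps bidding below its expected demand. Their analysis concerns one DA period at one location. The actual auction clears all hours and nodes together, and physical resources such as storage plants respond to the prices of several hours at once. A virtual bid responds to the prices of one hour only.

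We ask whether competition among virtual traders eliminates DA market power in such an auction, and which products it needs. In our model, a *firm fleet* with a smooth, strongly convex cost is scheduled in the DA market, and flexible resources are dispatched at cost in the RT market. LSEs, renewable suppliers and $N$ virtual traders submit DA bid functions on a menu of products. They are risk neutral, face no position limits, and may randomize.

Our first result concerns menus on which a trader can copy the fleet's supply function. In every equilibrium, expected production cost is then at most $O(1/N^2)$ above that of the best schedule based on common information (Theorem 1). The bound allows transmission congestion, private information, and financial contracts that reward manipulation. The reason is that a virtual copy of the fleet earns at least the efficiency loss, whoever causes it.

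Our second result is a converse. Suppose that the menu cannot copy the fleet's matrix of price sensitivities at some price. For any load or supplier with a nonzero deterministic position, we construct a convex RT cost under which the efficiency loss stays above a positive constant for every $N$ (Theorem 2). Neither congestion nor private information is needed. The participant can randomize DA prices in such a way that making a virtual bid sensitive to price only lowers its profit. Average DA and RT prices still converge, so a comparison of averages does not reveal the distortion.

Together, the two results give an exact criterion for hourly bids. For twice continuously differentiable fleet costs, they guarantee efficiency if and only if the cost is separable (Corollary 1). Congestion does not break this guarantee, while any coupling of hours in the fleet's cost does. For a single strategic participant, with no network and symmetric information, we also determine exactly which outcomes survive the entry of virtual traders (Proposition 1).

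### 1.1 Literature Review

The closest studies are equilibrium analyses of virtual trading. Tang et al. (2016) and Mather et al. (2017) obtain efficiency in the limit of many traders who bid quantities. You et al. (2019) add strategic loads and derive a spread of order $1/N$ under quadratic costs at a single node. Capponi et al. (2025) introduce bid functions and strategic renewable suppliers. We extend the efficiency conclusion to general smooth convex markets and to all mixed and correlated equilibria. We also show that it rests on a property of the bid format that holds automatically in a single-period model. Table 1 summarizes the comparison.

| Paper | Virtual bid functions | General costs | Strategic LSE | Coupled hours |
|---|:-:|:-:|:-:|:-:|
| Tang et al. (2016) | ✗ | ✗ | ✗ | ✗ |
| Mather et al. (2017) | ✗ | ✗ | ✗ | ✗ |
| You et al. (2019) | ✗ | ✗ | ✓ | ✗ |
| Capponi et al. (2025) | ✓ | ✓ | ✓ | ✗ |
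| This paper | ✓ | ✓ | ✓ | ✓ |

*Table 1: Equilibrium models of virtual trading.*

A second group of studies examines the benefits and limits of arbitrage (Hogan 2016, Jha and Wolak 2023). Known obstacles include differences between the DA and RT clearing algorithms (Parsons et al. 2015), the misallocation of flexibility (Morales and Pineda 2017, Kazempour and Hobbs 2018), and RT withholding (Ito and Reguant 2016). None of these is present in our model. Stevens et al. (2026) study virtual trading under nonconvex costs, and Anunrojwong et al. (2024) combine strategic batteries with virtual quantity bids.

The idea that a dominant firm may gain by randomizing goes back to Newbery (1984). Kumar and Seppi (1992) and Lo Prete et al. (2019) study randomized manipulation under asymmetric information. In our converse, information is symmetric and the manipulation survives price-contingent arbitrage. Rostek and Yoon (2021) and Wittwer (2021) analyze schedules that cannot depend on the prices of other assets, and Budish et al. (2023) propose orders on portfolios. Our products are orders of this last kind.

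On the methodological side, Proposition 1 is related to the variational description of insider trading in Rochet and Vila (1994) and Kramkov and Xu (2019). We sum deviation gains over players as in Roughgarden (2015), and our sensitivity bound is in the spirit of Hoffman (1952). The matrix arguments are close to those of Ballantine (1969) and Barker et al. (1978).

We describe bid formats in §2 and the model in §3. We derive general properties of equilibria in §4 and state the main results in §5. A storage example appears in §6, and §7 concludes. All proofs are in the appendix.

## 2. Institutional Details

The independent system operator (ISO) clears the 24 hours of the next day in one optimization. Physical units submit their costs together with operating constraints that link hours, such as ramp rates and storage balances.

Virtual bids have a simpler format. An increment offer (INC) sells, and a decrement bid (DEC) buys, at one node in one hour. Some markets also accept Up-to-Congestion transactions, which pair two nodes in the same hour (see Hogan 2016, Stevens et al. 2026). Each bid carries a limit price. A trader's net purchase of a product is therefore a nonincreasing function of that product's price.

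## 3. Model

There are $d$ node-hour pairs, and prices and quantities are vectors in $\mathbb R^d$. The $n$ *players* are $N\ge1$ virtual traders and a fixed nonempty set of *physical participants*, namely LSEs and renewable suppliers.

A random state $\theta$ collects all payoff-relevant information held before the DA market. Each player observes a signal, and signals may be arbitrarily correlated with $\theta$ and with each other. Information is *symmetric* if $\theta$ is constant. In that case we omit $\theta$, and signals serve only for randomization.

### 3.1 DA Market

The firm fleet has cost $K(x)$ and offers at cost, so its supply function is $C=(\nabla K)^{-1}$. All other nonstrategic DA bids and offers form a net demand $D(p)$. Feasible net deliveries by the network form a bounded polytope $\mathcal F\ni0$, as in a DC power flow model. There is *no network* if $\mathcal F=\{0\}$, as with $d$ hours at a single node.

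A *menu* is a finite set $\mathcal Z\subset\mathbb R^d\setminus\{0\}$ that contains the unit vectors. The product $z\in\mathcal Z$ is a bundle with price $z\cdot p$. A *bid* is a net demand function

$$B(p)=\sum_{z\in\mathcal Z}g_z(z\cdot p)\,z,\qquad g_z:\mathbb R\to\mathbb R\ \text{ Lipschitz and nonincreasing}. \tag{1}$$

Bids form a convex cone that contains all constants. The *hourly menu* consists of the unit vectors alone and corresponds to INC and DEC bids.

Given the players' bids $B_1,\dots,B_n$, the ISO chooses a price $p$ and deliveries $f$ such that

$$C(p)+f=D(p)+\sum_{i=1}^nB_i(p),\qquad f\in\operatorname*{argmax}_{f'\in\mathcal F}\ p\cdot f'. \tag{2}$$

The fleet then produces $x=C(p)$.

### 3.2 RT Market

The ISO serves the remaining load with flexible resources at minimum cost. Let $R(x,\theta)$ be the expected cost of doing so. RT prices are marginal costs, so their expectation is $-\nabla R(x,\theta)$. Total expected production cost is $F(x,\theta)=K(x)+R(x,\theta)$, and the expected spread between RT and DA prices is

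$$s(p,\theta)=-\nabla R(C(p),\theta)-p=-\nabla F(C(p),\theta). \tag{3}$$

The *optimal stochastic dispatch* $x^*$ is the deterministic schedule that minimizes $\mathbb E[F(x,\theta)]$. We write $p^*=\nabla K(x^*)$. Under symmetric information, $p^*$ is the only price with zero spread.

The division into firm and flexible resources follows You et al. (2019). Unlike Capponi et al. (2025), we do not let the firm fleet raise its output in real time, we settle deviations of both signs at the RT price, and we exclude RT withholding.

### 3.3 Participants' Decision Problems and Equilibrium Definition

Player $i$ maximizes the expectation of

$$u_i(p,\theta)+B_i(p)\cdot s(p,\theta). \tag{4}$$

For a virtual trader, $u_i=0$. For a physical participant, $u_i$ is the expected RT value of its net output plus the payoff of any financial contracts. A participant with deterministic net output $w$ and no contracts has $u_i=w\cdot(p+s)$. The vector $w$ is nonnegative for a renewable supplier and nonpositive for an LSE.

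**Assumption 1.** The following conditions hold throughout.

(i) $K$ is $(1/\beta)$-strongly convex with a $(1/\alpha)$-Lipschitz gradient. Hence $C$ is $\alpha$-strongly monotone and $\beta$-Lipschitz.

(ii) $R(\cdot,\theta)$ is convex and differentiable. The maps $\nabla R(\cdot,\theta)$ and $u_i(\cdot,\theta)$ are Lipschitz uniformly in $\theta$. The values of $R$, $\nabla R$ and $u_i$ at the origin are bounded in $\theta$.

(iii) $D$ is bounded, Lipschitz, and the gradient of a concave function.

A strategy maps a player's signal measurably to a bid. We require $|g_z(0)|$ and the Lipschitz constant of $g_z$ to be bounded over signals, by a bound that the player chooses.

When there is no network and only one physical participant, we also let it submit a *perfectly elastic* bid. Such a bid fixes $p$ at a square-integrable function of its signal and absorbs the imbalance in (2). It is a limit of ordinary bids and is needed only for the existence statement in Proposition 1(iii) and its consequences. All our bounds on equilibria hold whether or not it is allowed.

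**Definition 1 (Equilibrium in the DA market).** A player's *regret* is the supremum of its expected gains from unilateral changes of strategy. A strategy profile is an *$\varepsilon$-equilibrium* if the regrets sum to at most $\varepsilon$.

The case $\varepsilon=0$ covers pure, mixed, correlated and Bayesian equilibria. Below, $L$ denotes a constant that may depend on the market data but not on $N$, $\varepsilon$, the signals or the equilibrium. Its value may change between occurrences.

## 4. Equilibrium Analysis

### 4.1 Competition among Virtual Traders

We first bound the effect of an additional bid. The bound does not depend on how steep the existing bids are or on which lines are congested.

**Lemma 1 (Stability of market clearing).** *For any bids, (2) has a unique solution $(p,f)$. If a further bid $W$ is added, the new solution $(p',f')$ satisfies*
$$|p'-p|+|f'-f|\le L\,|W(p)|,$$
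*where $L$ does not depend on any of the bids.*

Every player could add a small multiple of $W$ to its own bid. Summing the resulting gains shows that no fixed bid remains very profitable.

**Lemma 2 (Vanishing arbitrage).** *For each bid $W$ there is a constant $L_W$ such that, for all $N$, every $\varepsilon$-equilibrium satisfies*
$$\mathbb E\big[W(p)\cdot s(p,\theta)\big]\le\frac{L_W}{N}\,\mathbb E\big[|W(p)|(1+|p|)\big]+\varepsilon .$$

### 4.2 A Single Physical Participant

Suppose that there is one physical participant, no network, and symmetric information. By (2) and (4), the players' payoffs sum to

$$U(p):=u_1(p)+\big(C(p)-D(p)\big)\cdot s(p).$$

This is also what the participant would earn at price $p$ without virtual traders.

Call a price distribution $\mu$ with finite second moment *arbitrage-free* if $\int W\cdot s\,d\mu\le0$ for every bid $W$. The point mass at $p^*$ is one example. Consider the linear program

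$$U^*:=\sup\Big\{\int U\,d\mu:\ \mu\text{ is arbitrage-free}\Big\}. \tag{5}$$

**Proposition 1 (Market power that survives virtual trading).** *With one physical participant, no network and symmetric information, the supremum in (5) is attained, and the following hold.*

*(i) For every $N$, every $\varepsilon$-equilibrium satisfies $\mathbb E[U(p)]\ge U^*-\varepsilon$.*

*(ii) Along any sequence of $\varepsilon_N$-equilibria with $N\to\infty$ and $\varepsilon_N\to0$, the price distributions are tight and all their weak limit points solve (5). The participant's expected payoff tends to $U^*$.*

*(iii) If the perfectly elastic bid is allowed, every solution of (5) is the price distribution of an $\varepsilon$-equilibrium, for every $N\ge1$ and $\varepsilon>0$.*

Competition thus lets the participant choose its preferred price lottery among those that no available bid can exploit. The menu determines how large this set of lotteries is.

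## 5. Impact of Bid Design on the Two-Settlement Market

We say that the menu *replicates* the fleet if $-C$ is a bid of the form (1).

**Theorem 1 (Replication is sufficient).** *Suppose that the menu replicates the fleet. For any network and any fixed set of physical participants, there are constants $L$ and $N_0$ such that the following hold.*

*(i) For $N\ge N_0$ and any signals, every $\varepsilon$-equilibrium satisfies*
$$\mathbb E[F(x,\theta)]\le\mathbb E[F(x^*,\theta)]+\frac{L}{N^2}+\varepsilon .$$

*(ii) Under symmetric information, these equilibria also satisfy*
$$\mathbb E|x-x^*|^2+\mathbb E|s(p)|^2\le L\,(N^{-2}+\varepsilon).$$

*(iii) Under symmetric information, $\varepsilon$-equilibria exist for every $N\ge1$ and $\varepsilon>0$.*

The proof uses the bid $W(p)=x^*-C(p)$, which buys the efficient schedule and sells a virtual copy of the fleet. By (3) and convexity, it earns

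$$(x-x^*)\cdot\nabla F(x,\theta)\ \ge\ F(x,\theta)-F(x^*,\theta).$$

Any efficiency loss is therefore an arbitrage profit, and Lemma 2 drives it to zero. Part (ii) also shows that the quantity misalignment stressed by Capponi et al. (2025) is harmless in this setting. The physical schedule converges regardless of how DA purchases are split between LSEs and traders.

The order $N^{-2}$ is sharp. Take $d=1$, no network, $K=x^2/2$, $R=(1-x)^2/2$, and $D=u_i=0$. Constant bids of $1/(2(n+1))$ form a Cournot equilibrium, and its excess cost is $1/(4(n+1)^2)$.

We now turn to necessity. The price sensitivities that a virtual offer can express form the cone

$$\mathcal H:=\Big\{\sum_{z\in\mathcal Z}\lambda_z\,zz^\top:\ \lambda_z\ge0\Big\}.$$

For the hourly menu, these are the nonnegative diagonal matrices.

**Theorem 2 (Local replication is necessary).** *Consider a market with no network and symmetric information, and fix $K$, $D$ and the menu. Suppose that $C$ is differentiable at some price with Jacobian $J\notin\mathcal H$. Let there be one physical participant, with any deterministic net output $w\ne0$ and no contracts.*

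*Then there exist an RT cost $R$ satisfying Assumption 1 and a constant $\gamma>0$ such that, for every $N\ge1$ and $\varepsilon\le\gamma$, every $\varepsilon$-equilibrium satisfies*
$$\mathbb E[F(x)]\ge F(x^*)+\gamma,\qquad \mathbb E|s(p)|\ge\gamma,\qquad \big|\mathbb E[s(p)]\big|\le L\,(N^{-1}+\varepsilon).$$

By Proposition 1(iii), such equilibria exist for every $N$ and every $\varepsilon\in(0,\gamma]$ when the perfectly elastic bid is allowed. The only property of the traders used in the two lower bounds is that each can earn zero by staying out.

The intuition is as follows. With a single hour, a high DA price schedules more supply and lowers the RT price. An INC that clears at high prices then makes money. With coupled hours, a high DA price in one hour also changes the schedule in others, and the RT price of that hour can rise by more than its DA price. We show that whenever $J\notin\mathcal H$, some RT cost and some price lottery produce this reversal for all products at once. Because RT prices are nonlinear in the schedule, the lottery can also shift average prices in the participant's favor.

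Say that a menu *guarantees efficiency* for a fleet if $\mathbb E[F(x)]\to F(x^*)$ along every sequence of $\varepsilon_N$-equilibria with $N\to\infty$ and $\varepsilon_N\to0$, in every symmetric-information market of §3 with that fleet.

**Corollary 1 (Exact criteria).**

*(i) If $K$ is twice continuously differentiable, the hourly menu guarantees efficiency if and only if $K(x)=\sum_{j=1}^dK_j(x_j)$.*

*(ii) If $K$ is quadratic, a menu guarantees efficiency if and only if it replicates the fleet.*

*(iii) If $d\ge2$, every finite menu fails to guarantee efficiency for some quadratic fleet.*

Part (iii) implies that no fixed list of block or spread products is enough for all fleets. The products must adapt to the physical resources. One way to achieve this is to let virtual traders define their own bundles, as physical units implicitly do through their technical parameters.

Theorem 2 chooses the RT cost. If instead the RT cost is given and all costs are quadratic, a semidefinite feasibility problem decides whether the market is protected against all participants.

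**Proposition 2 (A test for a given market).** *Suppose that there is no network, information is symmetric, and $K$ and $R$ are quadratic, so that $s(p)=-M(p-p^*)$ for a matrix $M$.*

*(i) If $HM+M^\top H$ is positive definite for some $H\in\mathcal H$, then the bound in Theorem 1(ii) holds for large $N$, for any fixed set of physical participants.*

*(ii) Otherwise, the conclusion of Theorem 2 holds in this market for a single participant whose payoff $u_1$ is that of a call option on one DA price.*

For the hourly menu, the condition in (i) is the diagonal stability of $M$ studied by Barker et al. (1978).

## 6. An Illustration with Storage

Consider a peak hour and an off-peak hour at one node, with constant $D$ and symmetric information. The firm fleet contains generators that supply $10p_j$ MWh in hour $j$. It also contains a pumped storage plant that consumes $4t$ off-peak and delivers $3t$ at the peak, at cost $t^2/40$. Thus

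$$C(p)=10p+20\,(h\cdot p)\,h,\qquad h=(3,-4).$$

In real time, a lossless battery moves energy to the peak at a cost of 20 dollars per MWh. A flexible generator running off-peak covers the energy imbalance $e=200-x_1-x_2$. Its marginal cost is $r(e)=30+e/40$ for $e\le0$ and $r(e)=30+7e/40$ for $e\ge0$. RT prices are $(r(e)+20,\ r(e))$, and $p^*=(50,30)$. Table 2 describes a price lottery in this market.

| Probability | DA price | Schedule $x$ | RT price | Spread $s$ |
|:-:|:-:|:-:|:-:|:-:|
| 1/2 | (57, 33) | (2910, −2790) | (64, 44) | (7, 11) |
| 1/2 | (49, 33) | (1390, −870) | (42, 22) | (−7, −11) |

*Table 2: A price lottery that hourly bids cannot exploit.*

A high DA peak price schedules more pumping. Pumping loses energy, so RT prices rise in both hours. An hourly bid earns $3.5\,[g_1(57)-g_1(49)]\le0$ in expectation, and the lottery is arbitrage-free. Average prices in both markets are $(53,33)$.

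A renewable supplier with $w=(2000,2000)$ gains from this lottery:

$$\int U\,d\mu-U(p^*)=w\cdot(\mathbb E[p]-p^*)+\mathbb E\big[(x-x^*)\cdot s\big]=12000-5240=6760.$$

The first equality holds for every arbitrage-free distribution, and its last term is never positive. Every such distribution also has $\mathbb E[p_1-p_2]=20$. By Proposition 1, in every limit of equilibria the average price in each hour exceeds the efficient price by at least $6760/4000=1.69$ dollars per MWh. The supplier achieves this without withholding any output.

Adding the single product $h$ to the menu makes $-C$ a bid. By Theorem 1, the distortion then vanishes as $N$ grows.

## 7. Conclusion

In a smooth convex market with firm DA schedules and competitive RT dispatch, the effectiveness of virtual trading depends on the bid format. Traders who can copy the firm fleet bring expected cost down to that of the optimal stochastic dispatch, even on a congested network. If they cannot copy its price sensitivities, some RT conditions leave a loss that no amount of entry removes, although average prices converge.

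Our criterion is exact for the hourly menu with twice continuously differentiable fleet costs, and for all menus with quadratic fleet costs. For other menus and nonlinear supply functions, a gap remains between the global condition of Theorem 1 and the local condition of Theorem 2. Our bounds cover all exact equilibria, but our general existence statements concern $\varepsilon$-equilibria with arbitrarily small $\varepsilon>0$. Position limits, nonconvex commitment costs and RT withholding are outside the model.

## Appendix: Proofs

### Proof of Lemma 1

Let $B=\sum_iB_i$. The map
$$p\mapsto C(p)-D(p)-B(p)+\operatorname*{argmax}_{f\in\mathcal F}\,p\cdot f$$
is the subdifferential of a finite, strongly convex function. It therefore contains zero at exactly one price $p$, and (2) then determines $f$.

Let $\Delta$ denote the change caused by adding $W$. Write $B+W$ in the form (1), and set $y_z=g_z(z\cdot p)-g_z(z\cdot p')$. Since $g_z$ is nonincreasing,

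$$y_z\,(z\cdot\Delta p)>0\quad\text{whenever }y_z\ne0. \tag{6}$$

Subtracting the two clearing equations gives

$$\sum_zy_z\,z+\Delta f=W(p)-\Delta(C-D). \tag{7}$$

Write $\mathcal F=\{f:\Phi f\le\phi\}$. By linear programming duality, $p=\Phi^\top\nu$ and $p'=\Phi^\top\nu'$ for multipliers $\nu,\nu'\ge0$ that are complementary to $f$ and $f'$. Hence, for every row $l$,

$$\Delta\nu_l\,(\Phi\Delta f)_l=\nu'_l\,(\phi-\Phi f)_l+\nu_l\,(\phi-\Phi f')_l\ge0. \tag{8}$$

Take the inner product of (7) with $\Delta p$. The left side is nonnegative by (6) and (8), so $\alpha|\Delta p|^2\le W(p)\cdot\Delta p$. Thus $|\Delta p|\le|W(p)|/\alpha$, and the right side of (7) has norm at most $L|W(p)|$.

It remains to bound $\Delta f$. Let $\mathcal P$ be the closed cone of pairs $(\tilde y,e)$ in which each $\tilde y_z$ is zero or has the sign of $y_z$, and each $(\Phi e)_l$ is zero or has the sign of $(\Phi\Delta f)_l$. An entry must vanish if its reference entry vanishes. Clearly $(y,\Delta f)\in\mathcal P$.

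Suppose that $(\tilde y,e)\in\mathcal P$ and $\sum_z\tilde y_zz+e=0$. The inner product with $\Delta p$ gives

$$\sum_z\tilde y_z\,(z\cdot\Delta p)+\sum_l\Delta\nu_l\,(\Phi e)_l=0.$$

All terms are nonnegative. By (6), $\tilde y=0$, and hence $e=0$. Compactness of the unit sphere now yields a constant $L_{\mathcal P}$ such that

$$|(\tilde y,e)|\le L_{\mathcal P}\Big|\sum_z\tilde y_zz+e\Big|\qquad\text{on }\mathcal P.$$

The cone $\mathcal P$ is determined by a sign pattern, so only finitely many cones can occur. Taking the largest of their constants and using (7) gives $|\Delta f|\le L|W(p)|$. ∎

### Proof of Lemma 2

Let $t=1/(n-1)\le1/N$, and consider the deviation in which one player adds $tW$ to whatever bid it would have submitted. The resulting $(p',f')$ is the same whichever player deviates. Primes denote values at $(p',f')$.

Let $T=C(p)+f-D(p)$. Market clearing gives $\sum_iB_i(p)=T$ and $\sum_iB_i(p')=T'-tW(p')$. The gains from the $n$ deviations therefore sum to

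$$(n-1)t\,W(p')\cdot s'+\sum_i(u_i'-u_i)+T'\cdot s'-T\cdot s. \tag{9}$$

If the physical participant submits a perfectly elastic bid, let its deviation leave that bid unchanged. Then $p'=p$, each of the $n-1$ traders gains $tW(p)\cdot s$, and (9) still holds.

The expectation of (9) is at most $\varepsilon$. By Lemma 1, $|p'-p|+|f'-f|\le Lt|W(p)|$, and hence $1+|p'|\le L_W(1+|p|)$. The functions $W$, $s$, $T$ and $u_i$ are Lipschitz in $(p,f)$, and $f$ is bounded. The number of nonzero $u_i$ does not depend on $N$. Since $(n-1)t=1$, expression (9) differs from $W(p)\cdot s$ by at most $L_W\,t\,|W(p)|(1+|p|)$. Taking expectations proves the claim. ∎

### Proof of Proposition 1

We begin with a growth bound. Since $s(p^*)=0$,
$$U(p)-U(p^*)=u_1(p)-u_1(p^*)+(x^*-D(p))\cdot s(p)+(x-x^*)\cdot s(p),$$
where $x=C(p)$. By (3), Assumption 1 and the strong convexity of $F$,

$$U(p)-U(p^*)\le L|x-x^*|-|x-x^*|^2/\beta. \tag{10}$$

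In particular, $U$ is bounded above and $U(p^*)\le U^*<\infty$.

Let $W_1,W_2,\dots$ enumerate the bounded bids whose functions $g_z$ are piecewise linear with finitely many rational breakpoints and rational values there. Suppose that a distribution with finite second moment satisfies $\int W_j\cdot s\,d\mu\le0$ for all $j$. Uniform approximation extends the inequality to all bounded bids. Truncation of the $g_z$ and dominated convergence extend it to all bids, so $\mu$ is arbitrage-free.

We use the following compactness property.

> Suppose that $\int U\,d\mu_k$ is bounded below and $\limsup_k\int W_j\cdot s\,d\mu_k\le0$ for every $j$. Then $(\mu_k)$ is tight. The limit $\mu$ of any weakly convergent subsequence is arbitrage-free, and $\int U\,d\mu\ge\limsup\int U\,d\mu_k$ along that subsequence.

Indeed, (10) bounds the second moments of the $\mu_k$. This gives tightness and a finite second moment for $\mu$. Each $W_j\cdot s$ is continuous with linear growth, so its integrals converge. The last inequality holds because $U$ is continuous and bounded above. Applying the property to a maximizing sequence shows that (5) has a solution.

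**(i)** Let $V$ be the random sum of the traders' bids. When the price is $p$, the participant earns $U(p)-V(p)\cdot s(p)$.

Fix $\hat p$, and let the participant deviate to the ordinary bid $\Lambda(\hat p-p)$ with $\Lambda>0$. Since $C-D-V$ is monotone, the clearing price $p_\Lambda$ satisfies
$$|p_\Lambda-\hat p|\le|C(\hat p)-D(\hat p)-V(\hat p)|/\Lambda .$$
Let $\pi$ be the participant's equilibrium payoff and $\varepsilon_1$ its regret. Letting $\Lambda\to\infty$ gives
$$\pi+\varepsilon_1\ge U(\hat p)-\mathbb E[V(\hat p)]\cdot s(\hat p).$$
Integrate over $\hat p$ with respect to a solution of (5). Every realization of $V$ is a bid, so Fubini's theorem yields $\pi\ge U^*-\varepsilon_1$.

Each trader can earn zero, so the traders' total expected payoff is at least $-(\varepsilon-\varepsilon_1)$. Adding the two bounds proves (i).

**(ii)** By (i) and (10), the second moments of the equilibrium prices are bounded. Lemma 2 then gives $\limsup_N\mathbb E[W_j\cdot s]\le0$ for each $j$. The compactness property and (i) show that every limit point solves (5) and that $\mathbb E[U(p)]\to U^*$. Finally, the proof of (i) gives $U^*-\varepsilon_N\le\pi\le\mathbb E[U(p)]+\varepsilon_N$.

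**(iii)** We first find a bid $V$ such that

$$U(p)-V(p)\cdot s(p)\le U^*+\varepsilon\quad\text{for all }p. \tag{11}$$

For $k\ge1$, let $\mathcal A_k\subset\mathbb R^{k+1}$ be the convex hull of the range of $(U,-W_1\cdot s,\dots,-W_k\cdot s)$. Let
$$\mathcal O_k=\{a:\ a_0>U^*+\varepsilon,\ \ a_j>-1/k\text{ for }1\le j\le k\}.$$
If these sets met for every $k$, the compactness property would give an arbitrage-free $\mu$ with $\int U\,d\mu\ge U^*+\varepsilon$. Hence they are disjoint for some $k$. Separating them yields $\lambda\ge0$, $\lambda\ne0$, such that

$$\lambda_0U(p)-\sum_{j=1}^k\lambda_jW_j(p)\cdot s(p)\le\lambda_0(U^*+\varepsilon)-\frac1k\sum_{j=1}^k\lambda_j\quad\text{for all }p.$$

Evaluating at $p^*$ rules out $\lambda_0=0$. Thus $V=\sum_{j\ge1}\lambda_jW_j/\lambda_0$ satisfies (11).

Now let $\mu$ solve (5). The participant privately draws a price from $\mu$ and fixes it with a perfectly elastic bid. One trader submits $V$, and the others submit zero.

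No trader can move the price, and $\mu$ is arbitrage-free, so each trader's best payoff is zero. The traders' regrets therefore sum to $-\int V\cdot s\,d\mu$. The participant earns $U^*-\int V\cdot s\,d\mu$, so by (11) its regret is at most $\varepsilon+\int V\cdot s\,d\mu$. The total regret is at most $\varepsilon$. ∎

### Proof of Theorem 1

**(i)** By replication, $W=x^*-C$ is a bid. Let $y=|x-x^*|$, so that $|W(p)|=y$ and $1+|p|\le L(1+y)$. By (3) and strong convexity,
$$W(p)\cdot s(p,\theta)=(x-x^*)\cdot\nabla F(x,\theta)\ge F(x,\theta)-F(x^*,\theta)+\frac{y^2}{2\beta}.$$
Lemma 2 gives
$$\mathbb E\big[F(x,\theta)-F(x^*,\theta)\big]\le\varepsilon+\mathbb E\Big[\frac LN\,(y+y^2)-\frac{y^2}{2\beta}\Big].$$
For $N\ge4\beta L$, the integrand on the right is at most $Ly/N-y^2/(4\beta)\le\beta L^2/N^2$.

**(ii)** Under symmetric information, $\nabla F(x^*)=0$. Hence $F(x)-F(x^*)\ge y^2/(2\beta)$ and $|s(p)|\le Ly$. The claim follows from (i).

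**(iii)** Choose $f^*\in\operatorname{argmax}_{f\in\mathcal F}p^*\cdot f$, and let $T^*=x^*+f^*-D(p^*)$. Let every player submit
$$T^*/n+\Lambda\,(x^*-C(p)),\qquad\Lambda>0.$$
The market clears at $p^*$, and player $i$ earns $u_i(p^*)$.

If a deviation by player $i$ leads to $(p,f)$, market clearing makes its position
$$\kappa\,(x-x^*)+\Big[x^*+f-D(p)-\tfrac{n-1}{n}T^*\Big],\qquad\kappa=1+(n-1)\Lambda .$$
The bracket is bounded independently of $\Lambda$. The gain from the deviation is thus at most $Ly-\kappa y^2/\beta\le\beta L^2/(4\kappa)$. For large $\Lambda$, the regrets sum to at most $\varepsilon$. ∎

We need the following result to prove Theorem 2.

**Lemma 3.** *If $J$ is symmetric positive definite and $J\notin\mathcal H$, there are symmetric positive definite matrices $G$ and $\Sigma$ such that $z^\top GJ\Sigma z<0$ for all $z\in\mathcal Z$.*

*Proof.* The cone $\mathcal H$ is finitely generated and hence closed. Separation gives a symmetric matrix $Y$ with $\operatorname{tr}(YJ)>0$ and $z^\top Yz\le0$ for all $z\in\mathcal Z$. After subtracting a small multiple of the identity, we may assume that all these inequalities are strict.

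The matrix $\tilde Y=J^{1/2}YJ^{1/2}$ has positive trace. There is an orthonormal basis in which all its diagonal entries equal $\operatorname{tr}(\tilde Y)/d$. To construct one, use the intermediate value theorem to find a unit vector $v$ with $v^\top\tilde Yv=\operatorname{tr}(\tilde Y)/d$, and repeat on $v^\perp$.

In this basis, let $Q$ be the upper triangular matrix whose symmetric part is $\tilde Y$. Then $z^\top J^{-1/2}QJ^{-1/2}z=z^\top Yz<0$ for all $z\in\mathcal Z$. Perturb the diagonal of $Q$ so that its entries are distinct and positive and these inequalities persist. Now $Q=P\Lambda P^{-1}$ for an invertible real matrix $P$ and a positive diagonal matrix $\Lambda$. Set
$$G=J^{-1/2}PP^\top J^{-1/2},\qquad\Sigma=J^{-1/2}P^{-\top}\Lambda P^{-1}J^{-1/2}.$$
Both matrices are symmetric positive definite, and $GJ\Sigma=J^{-1/2}QJ^{-1/2}$. ∎

### Proof of Theorem 2

Let $\bar p$ be the price at which $C$ has Jacobian $J$. Since $C$ is the gradient of a strongly convex function, $J$ is symmetric positive definite. Take $G$ and $\Sigma$ from Lemma 3, and scale $G$ so that $G\succeq(1+1/\alpha)I$.

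Let $\xi$ be uniform on the unit sphere. For $\delta>0$, let $\mu$ be the distribution of
$$p=\bar p+\delta\,\Sigma^{1/2}\xi .$$
In Steps 1–3, expectations are taken under $\mu$, and asymptotic notation refers to $\delta\to0$.

**Step 1: The RT cost.** Let $\bar x=\mathbb E[C(p)]=C(\bar p)+o(\delta)$. By strong monotonicity of $C$, there is $\kappa>0$ such that $|C(p)-\bar x|\ge\kappa\delta$ on the support of $\mu$ for all small $\delta$.

Choose a smooth function $\zeta$ that equals one for $|y|\le\kappa/3$ and zero for $|y|\ge\kappa/2$. Set $\psi(y)=\rho\,\zeta(y)\,(GJw)\cdot y$. Fix $\rho>0$, independently of $\delta$, so small that $\|\nabla^2\psi\|\le1$ and $\rho|Jw|<\kappa/3$. Define

$$F(x)=\tfrac12(x-\bar x)^\top G(x-\bar x)+\delta^2\,\psi\Big(\frac{x-\bar x}{\delta}\Big),\qquad R=F-K.$$

The Hessian of $F$ is bounded and at least $I/\alpha$. Since $\nabla K$ is $(1/\alpha)$-Lipschitz, $R$ is convex with a Lipschitz gradient. The gradient of $F$ vanishes at $x^*=\bar x-\delta\rho Jw$. Strong monotonicity gives $|p^*-\bar p|=O(\delta)$, and differentiability of $C$ at $\bar p$ then gives

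$$p^*=\bar p-\delta\rho\,w+o(\delta). \tag{12}$$

**Step 2: The lottery is arbitrage-free.** The term involving $\psi$ vanishes near every schedule generated by $\mu$. Therefore, on the support of $\mu$,

$$s(p)=-G\,(C(p)-\bar x)=-\delta\,GJ\Sigma^{1/2}\xi+o(\delta) \tag{13}$$

uniformly in $\xi$. The first equality shows that $\mathbb E[s]=0$ exactly.

Fix $z\in\mathcal Z$ and let $X=z\cdot\Sigma^{1/2}\xi$. Rotational symmetry gives $\mathbb E[\xi\mid X]=X\,\Sigma^{1/2}z/(z^\top\Sigma z)$. Consequently,

$$\mathbb E\big[-z\cdot GJ\Sigma^{1/2}\xi\ \big|\ X\big]=c_zX,\qquad c_z=-\frac{z^\top GJ\Sigma z}{z^\top\Sigma z}>0. \tag{14}$$

Let $g$ be nonincreasing, and put $\tilde g=g(z\cdot\bar p+\delta X)-g(z\cdot\bar p)$. Then $\tilde gX=-|\tilde g||X|$. The variable $X$ is symmetric, and given its sign, $|\tilde g|$ is a nondecreasing function of $|X|$. Chebyshev's association inequality yields $\mathbb E[\tilde gX]\le-\mathbb E|\tilde g|\,\mathbb E|X|$. Using $\mathbb E[s]=0$, (13) and (14), we obtain

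$$\mathbb E\big[g(z\cdot p)\,z\cdot s\big]=\mathbb E[\tilde g\ z\cdot s]\le\big(-\delta\,c_z\,\mathbb E|X|+o(\delta)\big)\,\mathbb E|\tilde g| .$$

The $o(\delta)$ term does not depend on $g$, and the menu is finite. Hence $\mu$ is arbitrage-free for all small $\delta$.

**Step 3: The lottery is profitable.** Here $U(p)=w\cdot p+(w+C(p)-D(p))\cdot s(p)$. On the support of $\mu$, the vector $w+C-D$ varies by $O(\delta)$ and $s=O(\delta)$. Since $\mathbb E[s]=0$,
$$\int U\,d\mu=w\cdot\bar p+O(\delta^2).$$
By (12),
$$U(p^*)=w\cdot p^*=w\cdot\bar p-\delta\rho|w|^2+o(\delta).$$
Fix $\delta$ so small that Steps 1 and 2 apply and $\Gamma:=\int U\,d\mu-U(p^*)>0$. This fixes $R$, independently of $N$.

**Step 4: Equilibria.** Consider an $\varepsilon$-equilibrium with $\varepsilon\le\Gamma/2$. Proposition 1(i) gives $\mathbb E[U(p)]\ge U(p^*)+\Gamma/2$. By (10),
$$\mathbb E|x-x^*|\ge a:=\Gamma/(2L).$$
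Strong convexity of $F$ implies $\mathbb E[F(x)]-F(x^*)\ge a^2/(2\beta)$ and $\mathbb E|s|\ge a/\beta$. The two lower bounds follow with
$$\gamma=\min\{\Gamma/2,\ a^2/(2\beta),\ a/\beta\}.$$

Inequality (10) also bounds $\mathbb E|p|$ uniformly over these equilibria. Applying Lemma 2 to the constant bids equal to plus or minus each unit vector gives $|\mathbb E[s]|\le L(N^{-1}+\varepsilon)$. ∎

### Proof of Corollary 1

By Theorem 1, replication guarantees efficiency. By Theorem 2 and Proposition 1(iii), the guarantee fails if some Jacobian of $C$ lies outside $\mathcal H$.

**(i)** If $K$ is separable, each $C_j$ is an increasing Lipschitz function of $p_j$ alone, so $-C$ is an hourly bid. Otherwise, $\nabla^2K$ is not diagonal at some point. Its inverse is a Jacobian of $C$ and is not diagonal either.

**(ii)** The supply function is affine with a constant Jacobian $J$. If $J=\sum_z\lambda_zzz^\top\in\mathcal H$, then $-C(p)=-C(0)-\sum_z\lambda_z(z\cdot p)z$ is a bid. If $J\notin\mathcal H$, the guarantee fails, and hence so does replication.

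**(iii)** Choose $h\ne0$ that is parallel to no product in the menu. Suppose that $hh^\top=\sum_z\lambda_zzz^\top$ with $\lambda\ge0$. Evaluating both quadratic forms on $h^\perp$ shows that every $z$ with $\lambda_z>0$ is parallel to $h$, which is impossible. Thus $hh^\top\notin\mathcal H$. Since $\mathcal H$ is closed, $J=hh^\top+\tau I\notin\mathcal H$ for small $\tau>0$. The guarantee fails for $K(x)=\frac12x^\top J^{-1}x$. ∎

### Proof of Proposition 2

**(i)** Let $y=|p-p^*|$. The bid $W(p)=-H(p-p^*)$ satisfies $W\cdot s\ge cy^2$ for some $c>0$. Lemma 2 gives
$$c\,\mathbb E[y^2]\le\frac LN\,\mathbb E[y+y^2]+\varepsilon .$$
Since $Ly/N\le cy^2/4+L^2/(cN^2)$, we obtain $\mathbb E[y^2]\le L(N^{-2}+\varepsilon)$ for large $N$. The claim follows because $C$ and $s$ are Lipschitz.

**(ii)** The convex cone $\{HM+M^\top H:H\in\mathcal H\}$ does not meet the open cone of positive definite matrices. Separation gives a nonzero positive semidefinite $\Sigma$ with $z^\top M\Sigma z\le0$ for all $z\in\mathcal Z$. Let $\mu$ be the distribution of $p^*+\delta\Sigma^{1/2}\xi$, with $\xi$ uniform on the unit sphere. Then $\int s\,d\mu=0$.

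If $\Sigma z=0$, the price $z\cdot p$ is constant, and bids on $z$ earn zero. Otherwise, the computation in (14) shows that $\mathbb E[z\cdot s\mid z\cdot p]$ is a nonnegative multiple of $z\cdot(p-p^*)$. This variable has mean zero and nonpositive covariance with every nonincreasing function of $z\cdot p$. Hence $\mu$ is arbitrage-free.

Choose $j$ with $\Sigma_{jj}>0$, and let $u_1(p)=(p_j-p_j^*)^+$. Then
$$\int U\,d\mu-U(p^*)=\delta\,\mathbb E\big[(\Sigma^{1/2}\xi)_j^+\big]+O(\delta^2),$$
which is positive for small $\delta$. Step 4 of the proof of Theorem 2 now applies without change. ∎
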